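# Beyond the Harmonic Entropy Estimator: Minimal Bias and Second-Order Efficiency under Power-Law Tail Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the distributions whose ordered probabilities satisfy $p_{(j)}\le (A/j)^{1/\alpha}$, for fixed $\alpha\in(0,1)$ and $A\ge2$. On this class, the harmonic entropy estimator has worst-case bias of order $n^{-(1-\alpha)}$, and its variance exceeds the efficiency bound by $\mathcal O(n^{\alpha-2}\log n)$. We determine how far any estimator can lower the bias when the excess variance is limited to $V_n n^{\alpha-2}$.

For every $V_n\gtrsim\log n$, the smallest worst-case bias is asymptotic to $\kappa_\alpha A\,\omega_n^{-2(1-\alpha)}$. Here $\omega_n$ is explicit and $\kappa_\alpha$ is the value of an extremal problem. The effective sample size $\omega_n^2$ is asymptotic to $n\log\log n$ at the variance of the harmonic estimator. It reaches $n^2$ at $V_n=4^n$ and grows no further, even without a variance constraint. The bias order $(n\log\log n)^{-(1-\alpha)}$ is attained by an explicit estimator whose excess variance is at most $n^{-2+o(1)}$. Finally, the minimax excess of the mean squared error over the efficiency bound is asymptotic to $\kappa_\alpha^2A^2(\alpha n\log n)^{-2(1-\alpha)}$ on every fixed nonempty open subset of the class.

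## I. Introduction

An efficient entropy estimator has asymptotic variance $\sigma^2(p)/n$, where $\sigma^2(p)=\operatorname{Var}[\log p(X)]$. Efficient estimators can still differ in their bias and in the next term of their variance. Mesner [1] bounded both quantities for the harmonic estimator $\widehat H$. When the ordered probabilities are $\mathcal O(j^{-1/\alpha})$, the bounds are

$$
\mathbb E\widehat H-H=\mathcal O\big(n^{-(1-\alpha)}\big),\qquad
\operatorname{Var}\widehat H=\frac{\sigma^2(p)}n+\mathcal O\Big(\frac{\log n}{n^{2-\alpha}}\Big). \tag{1}
$$

The mean squared error is therefore $\sigma^2(p)/n+\mathcal O(n^{-2(1-\alpha)})$.

This paper asks how far these three remainders can be improved. In the worst case over the class, an estimator obeying the variance bound in (1) can improve the bias by a factor of order $(\log\log n)^{1-\alpha}$, and by no more. An estimator with unrestricted variance can square the bias rate, and can do no better. We find the asymptotically exact trade-off between these endpoints, and from it the optimal remainder in the mean squared error. The lower bounds apply to all estimators, including those that are not sums of functions of the counts.

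The lower bound faces two obstacles. First, the constraint concerns only the excess of the variance over $\sigma^2(p)/n$, and a biased estimator can make this excess negative. We handle this by averaging along a curve of distributions whose score is nearly proportional to the efficient influence function. Second, an estimator with exponentially large variance is not controlled by small total variation distances. We instead vary one probability at a time and continue the estimator's expectation into the complex plane.

**Notation.** The sample $X^{(1)},\dots,X^{(n)}$ is i.i.d. from $p$, and $m_j$ is the count of symbol $j$. We write $h(x)=-x\log x$, $H(p)=\sum_jh(p_j)$ and $J(m)=\sum_{k=1}^m1/k$. The bias of an estimator $T$ is $b_T(p)=\mathbb E_pT-H(p)$. The relation $a_n\sim b_n$ means $a_n/b_n\to1$. Implied constants may depend on quantities declared fixed, but not on $n$ or $p$.

### A. Background and Prior Work

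The harmonic estimator is

$$\widehat H=\frac1n\sum_{j:\,m_j>0}m_j\,[J(n-1)-J(m_j-1)].$$

It belongs to a family studied by Grassberger and Schürmann and coincides with an estimator of Zhang [2], [3]. Other members of that family have smaller bias at the cost of rapidly growing variance [3]. Paninski [4] showed that entropy has no unbiased estimator and treated bias reduction as polynomial approximation. Jiao, Han and Weissman [5] analyzed jackknife and bootstrap corrections in the same terms. For the plug-in estimator on infinite alphabets, there are convergence rates [6], bias asymptotics under regular variation [7], and Berry–Esseen bounds [8].

On finite alphabets, optimal estimators gain a logarithmic factor in sample size over the plug-in [9]–[11]. The duality between polynomial approximation and moment-matching priors used in [10], [11] goes back to [12]. Cai and Low [13] used it to obtain a sharp constant in a Gaussian model, and Polyanskiy and Wu [14] combined duality with complex analysis. Our constant and our priors come from this line of work. Bounding the bias with no variance constraint is a question about polynomial degree. Related lower bounds for finite alphabets, up to logarithmic factors, appear in quantum query complexity [15].

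Bias–variance trade-offs in other models are studied in [16], [17], and second-order minimaxity in [18], [19]. We also use Bhattacharyya's expansion of the variance [20] and the differential-inequality argument of Hodges and Lehmann [21]. We know of no earlier work that determines the minimal bias at a given excess variance, or the second-order minimax risk, for entropy on these classes.

### B. Main Results

Fix $\alpha\in(0,1)$ and $A\ge2$. Let $p_{(1)}\ge p_{(2)}\ge\cdots$ be the ordered probabilities of a distribution on $\mathbb N$, and set

$$
\mathcal P=\mathcal P(\alpha,A)=\{p:\ p_{(j)}\le(A/j)^{1/\alpha}\text{ for all }j\}.
$$

All labelings are allowed, so the estimator does not know the ranks. Equivalently,

$$p\in\mathcal P\iff\#\{j:p_j\ge x\}\le Ax^{-\alpha}\ \text{ for all }x>0.\tag{2}$$

Open subsets of $\mathcal P$ are relatively open in the $\ell_1$ distance.

For $U\subset\mathcal P$ and $V\in(0,\infty]$, let $B_n(V;U)$ be the infimum of $\sup_{p\in U}|b_T(p)|$ over estimators that satisfy

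$$
\operatorname{Var}_pT\le\frac{\sigma^2(p)}n+\frac V{n^{2-\alpha}} \tag{3}
$$

for every $p\in U$. The case $V=\infty$ imposes no constraint.

Our answer involves a frequency and a constant. For $s\in[0,1]$, let

$$I(s)=\tfrac{1+s}2\log(1+s)+\tfrac{1-s}2\log(1-s)=\sup_{t\ge0}\,[st-\log\cosh t].$$

Then $s^2/2\le I(s)\le s^2$, $I(1)=\log2$, and $I(s)\sim s^2/2$ as $s\to0$. Given $V_n\ge1$, define

$$\omega_n=\max\{\omega\in[0,n]:\ 2nI(\omega/n)\le\log V_n\}.$$

Call a finite signed measure $\nu$ on $(0,\infty)$ *admissible* if:

- $|\nu|$ has finite moments of all positive orders;
- $\nu^\pm[y,\infty)\le y^{-2\alpha}$ for all $y>0$;
- $\widehat\nu(\xi):=\int2\sin^2(\xi y)\,d\nu(y)$ vanishes for $|\xi|\le1$.

Define

$$
\Gamma(\nu)=\int h(y^2)\,d\nu(y),\qquad \kappa_\alpha=\tfrac12\sup_{\nu\text{ admissible}}\Gamma(\nu).
$$

Appendix A shows that $0<\kappa_\alpha<\infty$.

**Theorem I.1 (Minimal Bias).** *If $\liminf V_n/\log n>0$, with $V_n=\infty$ allowed, then*

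$$B_n(V_n;\mathcal P)\sim\kappa_\alpha A\,\omega_n^{-2(1-\alpha)}.$$

*If also $\log V_n=o(n)$, then for every fixed nonempty open $U\subset\mathcal P$,*

$$B_n(V_n;U)\sim\kappa_\alpha A\,(n\log V_n)^{-(1-\alpha)}.$$

Thus $\omega_n^2$ replaces $n$ in the bias bound of (1).

| Budget $V_n$ | Asymptotic value of $\omega_n^2$ |
|---|---|
| $c\log n$, as in (1) | $n\log\log n$ |
| $n^c$, $c>0$ | $c\,n\log n$ |
| $e^{cn}$, $0<c<\log4$ | $[I^{-1}(c/2)]^2\,n^2$ |
| at least $4^n$ | $n^2$ |

In particular, a bias of $o(n^{-1/2})$ uniformly over $\mathcal P$ is possible, with unrestricted variance, exactly when $\alpha<3/4$.

The next result shows that the gain in the first row needs almost no excess variance.

**Theorem I.2 (Improving Both Bounds).** *There is an explicit estimator $T_n$, not depending on $\alpha$ or $A$, such that for large $n$ and all $p\in\mathcal P$,*

$$|b_{T_n}(p)|\lesssim(n\log\log n)^{-(1-\alpha)},\qquad \operatorname{Var}_pT_n\le\frac{\sigma^2(p)}n+\frac{e^{\sqrt{\log n}}}{n^2}.$$

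*Hence $B_n(V_n;\mathcal P)\asymp(n\log\log n)^{-(1-\alpha)}$ whenever $n^{-\alpha}e^{\sqrt{\log n}}\le V_n\le\log n$.*

**Theorem I.3 (Second-Order Efficiency).** *For every fixed nonempty open $U\subset\mathcal P$,*

$$
\inf_T\sup_{p\in U}\Big\{\mathbb E_p\big(T-H(p)\big)^2-\frac{\sigma^2(p)}n\Big\}\sim\kappa_\alpha^2A^2(\alpha n\log n)^{-2(1-\alpha)}.
$$

For $\alpha\le1/2$, where [1] obtains the rate $1/n$, this is the exact second-order term of the local minimax risk. For $\alpha>1/2$, it exceeds $1/n$ in order and becomes the leading term.

## II. Risk Analysis of Weighted Harmonic Estimators

The upper bounds come from changing the weights in the harmonic series. We use two general facts. First, integrating (2) gives, for $\gamma\in(\alpha,1]$, $t>0$ and $p\in\mathcal P$,

$$\sum_j\min\{1,(tp_j)^\gamma\}\le\frac{A\gamma}{\gamma-\alpha}\,t^\alpha.\tag{4}$$

In particular, $H$ and $\sigma^2$ are bounded on $\mathcal P$.

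Second, let $H^*=-\frac1n\sum_k\log p(X^{(k)})$ be the oracle estimator, and put $R=T-H^*$. Then

$$\operatorname{Var}T-\frac{\sigma^2}n=\operatorname{Var}R+2\operatorname{Cov}(R,H^*).\tag{5}$$

### A. Bias

Put $N=n-1$. Let $\Lambda$ be a real polynomial of degree at most $N$ with $\Lambda(0)=1$. Define weights $w_0=0,w_1,\dots,w_N$ by

$$1-\Lambda(x)=\sum_{k=0}^Nw_k\binom Nkx^k(1-x)^{N-k}.$$

Let $J_w(m)=\sum_{k=1}^mw_k/k$, and define

$$
T_\Lambda=-1+\frac1n\sum_j\sum_{m=0}^{m_j-1}[J_w(N)-J_w(m)],\qquad
r(x)=\int_0^1\min(x,t)\frac{\Lambda(t)}t\,dt.
$$

Note that $r'(x)=\int_x^1\Lambda(t)\,dt/t$. With unit weights, the following identity is [1, Prop. II.2].

**Proposition II.1.** *If $M\sim\mathrm{Binomial}(N,x)$ and $0<x\le1$, then*

$$\mathbb E[J_w(N)-J_w(M)]=-\log x-r'(x).\tag{6}$$

*Consequently, $b_{T_\Lambda}(p)=-\sum_jr(p_j)$ for $p\in\mathcal P$.*

*Proof.* For any function $f$,

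$$\frac d{dx}\mathbb Ef(M)=\frac1x\sum_{k\ge1}k\,[f(k)-f(k-1)]\,\mathbb P(M=k).$$

For $f=J_w$, the right side is $(1-\Lambda(x))/x$. Integrating from $x$ to $1$ gives (6).

The expected contribution to $T_\Lambda+1$ of a symbol of probability $x$ vanishes at $x=0$, and its derivative is the left side of (6). It therefore equals $h(x)+x-r(x)$. Sum over the symbols. ∎

We now choose $\Lambda$. Let $\mathcal K$ be the set of real even Schwartz functions $\lambda$ with $\lambda(0)=1$ whose Fourier transform $\int\lambda(y)e^{-isy}dy$ has compact support in $(-2,2)$. For fixed $\lambda\in\mathcal K$ and a large integer $d$, define

$$\Lambda_d(\sin^2\theta)=\frac{\sum_{l\in\mathbb Z}\lambda(d(\theta+l\pi))}{\sum_{l\in\mathbb Z}\lambda(dl\pi)}.$$

By Poisson summation, $\Lambda_d$ is a polynomial of degree less than $d$, and $\Lambda_d(0)=1$. The decay of $\lambda$ gives

$$|\Lambda_d(x)|\lesssim\frac1{1+d^2x}\ \text{ on }[0,1],\qquad\Lambda_d(z^2/d^2)\to\lambda(z).\tag{7}$$

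The corresponding function $r_d$ satisfies

$$d^2r_d(x)=2\int_0^d\min(d^2x,z^2)\,\Lambda_d(z^2/d^2)\,\frac{dz}z.\tag{8}$$

Its scaling limit is

$$e_\lambda(y)=2\int_0^\infty\min(y^2,z^2)\,\lambda(z)\,\frac{dz}z.$$

Let $\mathcal M$ be the set of nonnegative measures on $(0,\infty)$ with $\mu[y,\infty)\le y^{-2\alpha}$ for all $y$. Appendix A proves the following duality.

**Proposition II.2.** $\displaystyle\inf_{\lambda\in\mathcal K}\ \max_{\mu,\mu'\in\mathcal M}\int e_\lambda\,d(\mu-\mu')=2\kappa_\alpha$.

**Corollary II.3.** *For each $\delta>0$ there is $\lambda\in\mathcal K$ such that, for all large $d\le N$ and a suitable constant $c_d$,*

$$\sup_{p\in\mathcal P}|b_{T_{\Lambda_d}}(p)+c_d|\le(\kappa_\alpha+\delta)A\,d^{-2(1-\alpha)}.$$

*Proof.* By (2), the measure $\mu_p=A^{-1}d^{-2\alpha}\sum_{j:\,p_j>0}\delta_{d\sqrt{p_j}}$ belongs to $\mathcal M$. Every $\mu\in\mathcal M$ satisfies

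$$\int\min(y^2,z^2)\,d\mu(y)\le\frac{z^{2-2\alpha}}{1-\alpha}.$$

Since $z^{1-2\alpha}/(1+z^2)$ is integrable, (7), (8) and dominated convergence give

$$\sum_jr_d(p_j)=Ad^{-2(1-\alpha)}\Big[\int e_\lambda\,d\mu_p+o(1)\Big]$$

uniformly over $\mathcal P$. Choose $\lambda$ nearly optimal in Proposition II.2, and let $c_d$ be the midpoint of the range of the left side. ∎

### B. Variance

Write $\|w\|=\max_k|w_k|$.

**Proposition II.4.** *For $T=T_\Lambda$ and $p\in\mathcal P$,*

$$\operatorname{Var}R\le\frac1n\sum_j\Big[2\|w\|^2\min(p_j,1/n)+p_jr'(p_j)^2\Big],\tag{9}$$

$$\operatorname{Cov}(R,H^*)=-\frac1n\sum_jp_jr'(p_j)\Big[\log\frac1{p_j}-H(p)\Big].\tag{10}$$

*Proof.* Let $M_j$ count symbol $j$ among the last $N$ observations. Up to a function of those observations, $nR$ equals

$$J_w(N)-J_w(M_j)+\log p_j\quad\text{on the event }X^{(1)}=j.$$

By (6), this expression has conditional mean $-r'(p_j)$. Exchangeability gives (10). The Efron–Stein inequality bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances [22, Thm. 3.1]. Thus

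$$\operatorname{Var}R\le\frac1n\sum_jp_j\big[\operatorname{Var}J_w(M_j)+r'(p_j)^2\big].$$

Apply the same inequality to a $\mathrm{Binomial}(N,x)$ variable $M$. With $M'\sim\mathrm{Binomial}(N-1,x)$,

$$\operatorname{Var}J_w(M)\le Nx\|w\|^2\,\mathbb E(M'+1)^{-2}.$$

Since $(M'+1)^{-2}\le2/[(M'+1)(M'+2)]$, the last expectation is at most $\min\{1,2/(Nnx^2)\}$. This proves (9). ∎

The function $I$ enters through the size of the weights.

**Proposition II.5.** *Fix $\delta\in(0,1)$ and let $N'=(1-\delta)N$. If $\deg\Lambda\le d\le N'$, then*

$$\|w\|\lesssim e^{N'I(d/N')}\max_{[0,1]}|1-\Lambda|.$$

*Proof.* Put $W=1-\Lambda$ and $\|W\|=\max_{[0,1]}|W|$. The weights $w_0$ and $w_N$ equal $W(0)$ and $W(1)$. For $0<m<N$, set $x=m/N$ and $g(\varphi)=1-x+xe^{i\varphi}$. Extracting a Fourier coefficient gives

$$
w_m\binom Nmx^m(1-x)^{N-m}=\frac1{2\pi}\int_{-\pi}^\pi g^N\,W(xe^{i\varphi}/g)\,e^{-im\varphi}\,d\varphi.
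$$

The point $z=xe^{i\varphi}/g$ satisfies $|z|+|1-z|=1/|g|=:\cosh t$, with $t\ge0$. Bernstein's bound for polynomials on this ellipse is $|W(z)|\le e^{dt}\|W\|$. The integrand therefore has modulus at most

$$\|W\|\,e^{dt-N'\log\cosh t}\,|g|^{\delta N}\le\|W\|\,e^{N'I(d/N')}\,|g|^{\delta N}.$$

Since $|g|^2=1-4x(1-x)\sin^2(\varphi/2)$, we have $\int|g|^{\delta N}d\varphi\lesssim[Nx(1-x)]^{-1/2}$. By Stirling's formula, the binomial probability on the left is at least a constant times $[Nx(1-x)]^{-1/2}$. ∎

*Proof of the upper bounds in Theorem I.1.* Fix $\delta\in(0,1)$, take $\lambda$ from Corollary II.3, and set $d=\lfloor(1-\delta)N\omega_n/n\rfloor$. Since $V_n\to\infty$, we have $d^2/n\to\infty$. Proposition II.5 gives $\|w\|^2\lesssim V_n^{1-\delta}$.

By (7), $|r_d'(x)|\lesssim\log(1+1/(d^2x))$. For fixed $\gamma\in(\alpha,1)$, it follows that

$$x|r_d'(x)|\big(1+|r_d'(x)|+\log(1/x)\big)\lesssim\frac{\log n}{d^2}\min\{1,(d^2x)^\gamma\}.$$

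Combining (4), (5), (9) and (10) gives

$$
\Big|\operatorname{Var}T_{\Lambda_d}-\frac{\sigma^2}n\Big|\lesssim n^{\alpha-2}\Big[\|w\|^2+\Big(\frac n{d^2}\Big)^{1-\alpha}\log n\Big].\tag{11}
$$

The bracket is $o(V_n)$, so (3) holds for large $n$. Apply Corollary II.3 and let $\delta\downarrow0$. The same estimator works on every subset of $\mathcal P$. Finally, $\omega_n^2\sim n\log V_n$ when $\log V_n=o(n)$. ∎

## III. Minimax Optimality of the Bias

We first record how the bias changes along a curve. Let $p_\tau$ be a smooth curve of distributions with a common finite support, and put $S=-\frac1n\sum_k\partial_\tau\log p_\tau(X^{(k)})$. Direct differentiation gives $\partial_\tau\mathbb ET=-n\operatorname{Cov}(T,S)$ and $\partial_\tau H=-n\operatorname{Cov}(H^*,S)$. Hence

$$\partial_\tau b_T(p_\tau)=-n\operatorname{Cov}(R,S).\tag{12}$$

The next proposition completes the proof of Theorem I.1. Its slightly weaker hypotheses are needed in Section IV.

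**Proposition III.1.** *Let $\liminf V_n/\log n>0$, and assume one of the following:*

*(a) $A>1$, $\log V_n=o(n)$, and $U$ is a fixed nonempty open subset of $\mathcal P(\alpha,A)$;*

*(b) $A\ge2$ and $U=\mathcal P(\alpha,A)$.*

*Suppose that $T=T_n$ satisfies $|b_T(p)|\le B=B(n)$ and (3), with $V=V_n$, at every $p\in U$ having at most $n^2$ atoms. Then*

$$B\ge(1-o(1))\,\kappa_\alpha A\,\omega_n^{-2(1-\alpha)}.$$

*Proof.* Fix $\delta\in(0,1/2)$ and an admissible $\nu$ with $\Gamma(\nu)>0$. Write $\omega=\omega_n$. We need only consider those $n$ for which $B\le\kappa_\alpha A\omega^{-2(1-\alpha)}$, so $B\lesssim n^{\alpha-1}$.

**Step 1: Parameters.** We choose a finitely supported distribution $q$, a fixed $a\in(0,1)$, a frequency $D$, and an imaginary shift $t$.

In case (a), choose $q\in U$ with $k<\infty$ atoms and $q_{(j)}<(A/j)^{1/\alpha}$ for all $j$. To obtain it, truncate a member of $U$, shrink it slightly, and put the missing mass on its largest atom. Choose $a\le\min\{1/2,(A/(k+1))^{1/\alpha}\}$ so small that $U$ contains every member of $\mathcal P$ within distance $3a$ of $q$. Set

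$$D=(1+\delta)\sqrt a\,\omega,\qquad t=D/(na).$$

In case (b), let $q$ be a point mass, so $k=1$, and set

$$a=1-\delta,\qquad D=(1+\delta)\omega.$$

If $D<n$, define $t$ by $\tanh t=D/n$.

In both cases put $\Omega=D/\sqrt a$. Then $\omega\le\Omega\le(1+\delta)(1-\delta)^{-1/2}\omega$ and $D^2/n\to\infty$. For large $n$ with $D<n$, we have $V<\infty$, $\Omega^2/n\lesssim\log V$, and

$$Dt\ge1,\qquad n\tanh t\le D/a,\qquad e^{-2Dt}(1+a\sinh^2t)^n\le V^{-1-\delta}.\tag{13}$$

To check the last inequality in case (a), note that $t\to0$, so the logarithm of its left side is $-(1+o(1))(1+\delta)^2\log V$. In case (b), the left side is at most $e^{-2nI(D/n)}$, and convexity gives $I(D/n)\ge(1+\delta)I(\omega/n)$.

**Step 2: Distributions and priors.** Let

$$m=|\nu|(0,\infty),\qquad K=\lfloor(1-\delta)Am\,\Omega^{2\alpha}\rfloor,\qquad\ell=\log\Omega^2.$$

For $0\le\tau\le\delta/\ell$, put $s=e^{-\ell\tau}$ and $q_\tau(j)\propto q(j)^{e^\tau}$. Add $K$ new symbols. For $z\in[0,1]^K$ with $\eta:=sa\sum_iz_i<1$, define

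$$p_\tau(z)=\big((1-\eta)q_\tau,\ saz_1,\dots,saz_K\big).$$

Let $\mu^\pm$ be the images of $\nu^\pm/m$ under $y\mapsto\sin^2(y/D)$, completed to probability measures by atoms at zero. Then $\int f\,d(\mu^+-\mu^-)=\mathcal Lf/m$, where

$$\mathcal Lf=\int\big[f(\sin^2(y/D))-f(0)\big]\,d\nu(y).$$

If $f$ is a polynomial, then $f(\sin^2\theta)-f(0)$ is a linear combination of the functions $\sin^2(l\theta)$ with $l\le\deg f$. Thus $\mathcal L$ annihilates polynomials of degree at most $D$.

We also add a small component at the points where the variance will be needed. If $D<n$, let $\rho$ be the law of

$$\frac12\Big(1-\frac{\cos(2y/D)}{\cosh t}\Big)$$

when $y\in\mathbb R$ has density proportional to $(1+|y|)^{-12}$, and put $\beta=V^{-\delta/2}$. If $D\ge n$, put $\beta=0$. For $u\in[0,1]$, let $\mathbb P_u$ make the $z_i$ independent with law

$$(1-\beta)\big[u\mu^++(1-u)\mu^-\big]+\beta\rho.$$

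Set $Y_i=D\sqrt{z_i}$, so that $az_i=Y_i^2/\Omega^2$. Under $\rho$, we have $Y_i\le D\tanh t+|y|$, where $D\tanh t\lesssim\log V$. Since $\beta$ tends to zero faster than any power of $1/\log V$, the following bounds hold uniformly in $u$ and $y>0$:

$$\mathbb E_uY_i^{10}\lesssim1,\qquad\mathbb P_u(Y_i\ge y)\le(1+o(1))\,y^{-2\alpha}/m.\tag{14}$$

**Step 3: Staying in the class.** Let $G_i$ be the event that

$$\max_{j\ne i}Y_j\le\sqrt\Omega,\qquad\#\{j\ne i:Y_j\ge y\}\le(1-\delta/2)A\,\Omega^{2\alpha}y^{-2\alpha}\ \text{ for all }y>0.$$

It does not depend on $z_i$. By (14), the first condition fails with probability $\mathcal O(K\Omega^{-5})$. The second is automatic for $y$ below a fixed constant. Between that constant and $\sqrt\Omega$, apply Chernoff's bound, with $1-3\delta/4$ in place of $1-\delta/2$, on a geometric grid of ratio $1+\delta/16$. Each of the $\mathcal O(\log\Omega)$ grid points has failure probability at most $e^{-c\Omega^\alpha}$. Therefore

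$$K\sup_u\mathbb P_u(G_i^c)\to0.\tag{15}$$

Let $G=\bigcup_iG_i$. On $G_i$, we have $\sum_{j\ne i}az_j\lesssim\Omega^{\alpha-1}$. Thus $\eta\le a+o(1)$ on $G$.

We claim that $p_\tau(z)\in U$ for all $z\in G$, all $\tau\in[0,\delta/\ell]$ and large $n$. Take $z\in G_i$ and check (2).

- For $x\le1/\Omega$, the count is at most $(1-\delta/2)Ax^{-\alpha}+k+1\le Ax^{-\alpha}$.
- For $x>1/\Omega$, only the atoms of $q$ and the new symbol $i$ can contribute. In case (a), (2) follows from $q_\tau\to q$ and the choice of $a$. In case (b), there are two such symbols and $A\ge2$.

In case (a), we also have $\|p_\tau(z)-q\|_1\le2a+o(1)$. This proves the claim. The number of atoms is at most $k+K\le n^2$, so the hypotheses on $T$ apply throughout $G$.

**Step 4: Removing the first-order variance.** Suppose $D<n$. Let $S_0$ be the sample mean of the function equal to $-\log q_\tau$ on the support of $q$ and to $\ell$ on the new symbols. The statistic $T'=T-S_0$ depends on $\tau$ but not on $z$. We show that, for some $\tau\in[0,\delta/\ell]$,

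$$\int_0^1\mathbb E_u\big[1_G\operatorname{Var}_{p_\tau(z)}T'\big]\,du\lesssim Vn^{\alpha-2}.\tag{16}$$

The score $\partial_\tau\log p_\tau$ equals $-\ell$ on the new symbols. On the old ones it equals $\log q_\tau+H(q_\tau)+\ell\eta/(1-\eta)$. On $G$, this gives

$$
n\operatorname{Var}(S-S_0)\lesssim\eta+\ell^2\eta^3,\qquad
n\operatorname{Var}(H^*-S_0)\lesssim\eta^2+\Omega^{-2}\sum_iY_i^2\log^2(sY_i^2).
$$

By (14), $\mathbb E_u\eta^l\lesssim(K/\Omega^2)^l$ for $l\le3$. Both right sides therefore have expectation $\mathcal O(K/\Omega^2)=\mathcal O(n^{\alpha-1})$.

Next, (3), (5) and (12) give

$$\operatorname{Var}R\le Vn^{\alpha-2}+\frac2n\partial_\tau b_T-2\operatorname{Cov}(R,H^*-S).$$

The last term is at most $\frac12\operatorname{Var}R+2\operatorname{Var}(H^*-S)$. For fixed $z\in G$, the average of $\partial_\tau b_T$ over $\tau\in[0,\delta/\ell]$ is at most $2B\ell/\delta\lesssim n^{\alpha-1}\log n$.

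Since $\log n\lesssim V$, the average of $1_G\operatorname{Var}R$ over $\tau$, $u$ and $z$ is $\mathcal O(Vn^{\alpha-2})$. The same holds for $T'=R+(H^*-S_0)$. Fix a value of $\tau$ satisfying (16). If $D\ge n$, simply take $\tau=0$ and $T'=T$.

**Step 5: The mean of $T'$ barely responds.** Let $f(z)=\mathbb E_{p_\tau(z)}T'$, a polynomial of degree at most $n$. Write $\mathcal L_i$ for $\mathcal L$ acting on coordinate $i$. We claim that

$$\int_0^1\sum_i\mathbb E_u\big[1_{G_i}|\mathcal L_if|\big]\,du=o(K/\Omega^2).\tag{17}$$

If $D\ge n$, every term is zero. Otherwise, Lemmas B.1 and B.2 provide functions $v_i(z)\ge0$ with

$$\sum_iv_i\lesssim\operatorname{Var}T'\ \text{ on }G,\qquad|\mathcal L_if|^2\lesssim V^{-1-\delta}\int v_i(z)\,d\rho(z_i)\ \text{ on }G_i.$$

The law of $z_i$ dominates $\beta\rho$, and $G_i$ does not involve $z_i$. By Cauchy–Schwarz and (16), the square of the left side of (17) is at most a constant times

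$$KV^{-1-\delta}\beta^{-1}Vn^{\alpha-2}\asymp\Big(\frac K{\Omega^2}\Big)^2V^{-\delta/2}\Big(\frac{\Omega^2}n\Big)^{2-\alpha}.$$

Since $\Omega^2/n\lesssim\log V$ and $V\to\infty$, this proves (17).

**Step 6: The entropy does respond.** We have

$$H(p_\tau(z))=h(1-\eta)+(1-\eta)H(q_\tau)+\sum_jh(saz_j).$$

The operator $\mathcal L_i$ annihilates affine functions. On $G_i$, Taylor's formula therefore gives $\mathcal L_ih(1-\eta)=\mathcal O(D^{-4})$. Using $h(xy)=xh(y)+yh(x)$ and dominated convergence,

$$D^2\mathcal Lh=\int h\big(D^2\sin^2(y/D)\big)\,d\nu(y)\to\Gamma(\nu).\tag{18}$$

Thus $\mathcal L_iH=s\,\Omega^{-2}[\Gamma(\nu)+o(1)]$ uniformly on $G_i$.

Finally, set $\Phi(u)=\mathbb E_u[1_G\,b_T(p_\tau(z))]$, so that $|\Phi|\le B$. Differentiating the product measure gives

$$\Phi'(u)=\frac{1-\beta}m\sum_i\mathbb E_u\,\mathcal L_i(1_Gb_T).$$

On $G_i$, the indicator $1_G$ equals one for every value of $z_i$. Since $\mathbb ES_0$ is affine in $z_i$, we have $\mathcal L_i(1_Gb_T)=\mathcal L_if-\mathcal L_iH$ there. Off $G_i$, its modulus is at most $2mB$. Integrating over $u$ and using (15) and (17),

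$$
2B\ge\Phi(0)-\Phi(1)\ge(1-o(1))(1-\delta)e^{-\delta}A\,\Gamma(\nu)\,\Omega^{-2(1-\alpha)}-o(B).
$$

Let $n\to\infty$, then $\delta\downarrow0$, and take the supremum over $\nu$. ∎

## IV. Second-Order Efficiency

A bound on the excess mean squared error does not immediately bound the bias, because the variance may be smaller than $\sigma^2/n$. The argument of Hodges and Lehmann [21], applied along power transforms of $p$, shows that this effect is negligible.

*Proof of Theorem I.3.* For the upper bound, apply Theorem I.1 with $V_n=n^\alpha/\log^3n$. Then $\log V_n\sim\alpha\log n$, and the permitted excess variance is $o\big((n\log n)^{-2(1-\alpha)}\big)$.

For the lower bound, suppose that for some $\varepsilon_n\ge0$,

$$\mathbb E_p(T-H)^2-\sigma^2(p)/n\le\varepsilon_n^2\quad\text{for all }p\in U.$$

We may assume $\varepsilon_n\le n^{\alpha-1}$. Then (3) holds on $U$ with $V=n^\alpha$.

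Choose $q\in U$ as in Step 1(a). Take $A'\in(1,A)$ so close to $A$ that $q\in\mathcal P(\alpha,A')$. Let $U'$ be an open ball around $q$ in $\mathcal P(\alpha,A')$, small enough that the ball of twice its radius in $\mathcal P$ lies in $U$.

Let $p\in U'$ have at most $n^2$ atoms. Consider $p_\tau\propto p^{e^\tau}$ for $|\tau|\le\tau_0:=(\log n)^{-2}$. The following statements hold uniformly in $p$ and $\tau$:

- The normalizing constant lies between $n^{-2|e^\tau-1|}$ and $n^{2|e^\tau-1|}$, so it is $1+o(1)$.
- For $j\le n^2$, raising $(A'/j)^{1/\alpha}$ to the power $e^\tau$ changes it by a factor $1+o(1)$.
- Atoms of size at least $n^{-3}$ change by a factor $1+o(1)$, and they carry mass at least $1-1/n$.

Thus $p_\tau\in U$ for large $n$.

Along this curve, $S=H^*-H$. Write $b(\tau)=b_T(p_\tau)$. By (5) and (12), $\operatorname{Var}T-\sigma^2/n\ge-2b'/n$. Consequently,

$$b'\ge\frac n2\,(b^2-\varepsilon_n^2)\quad\text{on }[-\tau_0,\tau_0].$$

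If $g=b-\varepsilon_n$ is positive at $0$, it stays positive to the right and satisfies $(1/g)'\le-n/2$ there. Hence $g(0)\le2/(n\tau_0)$. The function $-b(-\tau)$ satisfies the same differential inequality, so

$$|b_T(p)|\le\varepsilon_n+\frac{2\log^2n}n.$$

Apply Proposition III.1(a) to $U'$ with $V_n=n^\alpha$. Since $\alpha>0$, the term $2\log^2n/n$ is negligible, and

$$\varepsilon_n\ge(1-o(1))\,\kappa_\alpha A'(\alpha n\log n)^{-(1-\alpha)}.$$

Let $A'\uparrow A$. ∎

## V. Comparison with the Harmonic Estimator

The identity $\sum_{l<m}J(l)=mJ(m-1)-(m-1)$ shows that $\widehat H=T_\Lambda$ when $w_1=2$ and $w_k=1$ for $k\ge2$. For these weights,

$$r'(x)=\int_x^1\frac{(1-t)^N}t\,dt-(1-x)^N.$$

The calculation leading to (11), with $d^2$ replaced by $n$, shows that $\widehat H$ satisfies (3) on $\mathcal P$ with $V=\mathcal O(\log n)$.

This logarithm is attained. Take $\lfloor n^\alpha\rfloor$ atoms of mass $1/n$ and one atom with the remaining mass. Then $H\to0$ and

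$$r'(1/n)\to\int_1^\infty\frac{e^{-t}}t\,dt-e^{-1}<0.$$

By (5) and (10), the excess variance is at least a constant times $n^{\alpha-2}\log n$.

If $r'$ is positive instead, the same covariance term lowers the variance. This saving can pay for larger weights, which is the idea behind Theorem I.2.

*Proof of Theorem I.2.* Let $d=\lceil\frac14\sqrt{n\log\log n}\rceil$, and take $T_n=T_\Lambda$ with the Fejér kernel

$$\Lambda(\sin^2\theta)=\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2.$$

This polynomial has degree $d-1$ and satisfies $0\le\Lambda(x)\le\min\{1,1/(d^2x)\}$. By (4), $\sum_j\min(p_j,t)\lesssim t^{1-\alpha}$. Proposition II.1 then gives

$$0\le-b_{T_n}(p)\lesssim\int_0^1\Lambda(t)\,t^{-\alpha}\,dt\lesssim d^{-2(1-\alpha)}.$$

For the variance, Proposition II.5 with $\delta=1/2$ gives $\|w\|^2\lesssim e^{4d^2/N}\lesssim(\log n)^{1/4}$. Since $0\le r'(x)\le\log(1/x)$, equations (5), (9) and (10) imply

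$$
\operatorname{Var}T_n-\frac{\sigma^2}n\le\frac1n\sum_j\Big\{2\|w\|^2\min(p_j,1/n)-p_jr'(p_j)\Big[\log\frac1{p_j}-2H\Big]\Big\}.\tag{19}
$$

Let $x=\sin^2\theta\le1/4$ with $0<\theta\le\pi/6$, and put $\theta_1=\max(\theta,\pi/d)$. For $d\ge6$,

$$
r'(x)=\int_\theta^{\pi/2}\frac{2\sin^2(d\varphi)\cos\varphi}{d^2\sin^3\varphi}\,d\varphi\ge\int_{\theta_1}^{2\theta_1}\frac{\sin^2(d\varphi)}{d^2\varphi^3}\,d\varphi\gtrsim\frac1{d^2\theta_1^2}.
$$

For large $n$, it follows that

$$xr'(x)\gtrsim\min(x,d^{-2})\ge\frac n{d^2}\min(x,1/n).$$

Now $\|w\|^2d^2/n=o(\sqrt{\log n})$, and $H$ is bounded on $\mathcal P$. Every summand of (19) with $\log(1/p_j)\ge\sqrt{\log n}$ is therefore nonpositive for large $n$.

By (2), at most $Ae^{\alpha\sqrt{\log n}}$ summands remain. Each is at most $\mathcal O((\log n)^{1/4}/n)$, because $xr'(x)\le d^{-2}$. Since $\alpha<1$, this proves the variance bound.

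The last assertion follows from these bounds, Theorem I.1 at $V_n=\log n$, and the monotonicity of $B_n$ in $V$. ∎

## VI. Conclusion and Future Work

On $\mathcal P(\alpha,A)$, the worst-case bias of the harmonic estimator can be improved by the order $(\log\log n)^{1-\alpha}$ within its own variance bound, and by the order $n^{1-\alpha}$ without a variance bound. Its mean squared error remainder can be improved by the order $(\log n)^{2(1-\alpha)}$. No estimator achieves a larger improvement in any of these three senses.

These results are asymptotic, and the iterated logarithm should not be read as a practical gain at moderate sample sizes. We have no closed form for $\kappa_\alpha$, and the estimators attaining it use $\alpha$ and $A$. For budgets $V_n=o(\log n)$, we obtain only the order of the minimal bias, and only down to $V_n=n^{-\alpha}e^{\sqrt{\log n}}$. The constant in that range, and the behavior below it, remain open.

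## Appendix A. The Extremal Constant

*Proof that $\kappa_\alpha>0$.* The function $x\mapsto\int_x^\infty2\sin^2(r)\,r^{-3}dr+2\log x$ has derivative in $[0,2x/3]$. Hence

$$\int_\epsilon^\infty2\sin^2(\xi y)\,\xi^{-3}\,d\xi=h(y^2)+c_\epsilon y^2+\mathcal O(\epsilon^2y^4),$$

where $c_\epsilon$ does not depend on $y$. An admissible $\nu$ has $\int y^2d\nu=\widehat\nu''(0)/4=0$. Integrating against $\nu$ and letting $\epsilon\downarrow0$ gives

$$\Gamma(\nu)=\int_1^\infty\widehat\nu(\xi)\,\xi^{-3}\,d\xi.$$

Take a nonzero, smooth, even $\phi\ge0$ supported in $1<|\xi|<2$. Let $\psi$ be the even Schwartz function with $\int_0^\infty\psi(y)\cos(2\xi y)\,dy=-\phi(\xi)$. The measure $d\nu=\psi\,dy$ has $\widehat\nu=\phi$. A small positive multiple of it is admissible and has $\Gamma>0$. ∎

*Proof of Proposition II.2.* Fix $\gamma\in(\alpha,1)$. Each $e_\lambda$ is continuous and satisfies $|e_\lambda(y)|\lesssim\min(1,y^{2\gamma})$. The convex set $\mathcal M$ is vaguely compact, and its tail bound makes $\mu\mapsto\int e_\lambda\,d\mu$ continuous. Denote the left side of the proposition by $E$. Then $0\le E<\infty$.

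*The inequality $2\kappa_\alpha\le E$.* Let $\nu$ be admissible and $\lambda\in\mathcal K$. The function $h-r_d$ vanishes at zero and has second derivative $(\Lambda_d(x)-1)/x$. It is therefore a polynomial of degree at most $d$, and

$$\int d^2r_d(\sin^2(y/d))\,d\nu=\int d^2h(\sin^2(y/d))\,d\nu.$$

Let $d\to\infty$. Use (7) and (8) on the left, where the integrand is $\mathcal O(\log(2+y))$, and (18) on the right. This gives

$$\int e_\lambda\,d\nu=\Gamma(\nu).\tag{20}$$

Thus $2\kappa_\alpha\le E<\infty$.

*The reverse inequality.* Fan's minimax theorem [23] permits exchanging a maximum over a compact convex set with an infimum over a convex set, for a function that is affine in each variable and continuous in the compact one. It gives $\nu=\mu-\mu'$, with $\mu,\mu'\in\mathcal M$, such that $\inf_\lambda\int e_\lambda\,d\nu=E$.

For $c\in C_c^\infty(0,1)$, put

$$g(y)=\int c(\xi)\sin^2(\xi y)\,d\xi,\qquad\lambda_c(y)=-\frac y4\Big(\frac{g'(y)}y\Big)'.$$

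Then $\lambda_c$ is an even Schwartz function with $\lambda_c(0)=0$. Its Fourier transform has compact support in $(-2,2)$, because $\sin(2\xi y)/y=\int_0^{2\xi}\cos(sy)\,ds$. Integration by parts gives $e_{\lambda_c}=g$.

Any real multiple of $\lambda_c$ can be added to a member of $\mathcal K$. Since the infimum is finite, $\int g\,d\nu=0$ for every $c$. Hence $\widehat\nu=0$ on $[-1,1]$.

It remains to make $\nu$ finite with all moments. Fix $\lambda_0\in\mathcal K$ with $0\le\lambda_0\le1$, for example the squared characteristic function of a smooth even density compactly supported in $(-1,1)$. We make two changes.

First, multiply $\nu$ by $\lambda_0(\epsilon y)$. The identity

$$2\sin^2u\,\cos2v=\sin^2(u+v)+\sin^2(u-v)-2\sin^2v$$

shows that the new transform vanishes on $[-1+\epsilon,1-\epsilon]$. Push the measure forward under $y\mapsto(1-\epsilon)y$. The result obeys the tail bounds, decays faster than any power at infinity, and has transform zero on $[-1,1]$. By dominated convergence, $\int e_{\lambda_0}\,d\nu$ changes by $o(1)$ as $\epsilon\downarrow0$.

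Second, remove the restriction $\nu_0$ of this measure to $(0,\epsilon')$. On $[-2,2]$, each derivative of $\widehat\nu_0$, including the function itself, is $\mathcal O(\int y^2d|\nu_0|)$, which tends to zero with $\epsilon'$. Fix a smooth even cutoff $\chi$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Add the density $\psi$ determined by

$$\int_0^\infty\psi(y)\cos(2\xi y)\,dy=-\chi(\xi)\,\widehat\nu_0(\xi).$$

This restores the vanishing of the transform on $[-1,1]$. As $\epsilon'\downarrow0$, $\psi$ tends to zero in the Schwartz topology. After division by $1+o(1)$, the resulting measure is admissible, and its integral against $e_{\lambda_0}$ has changed by $o(1)$.

By (20), there are admissible measures with $\Gamma\ge E-o(1)$. Thus $2\kappa_\alpha\ge E$. ∎

## Appendix B. Lemmas for the Lower Bound

We use the notation of Section III, with $\tau$ fixed. The first lemma is a Bhattacharyya-type bound that divides the variance among the coordinates.

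**Lemma B.1.** *Let $T'$ be any statistic and $f(z)=\mathbb E_{p_\tau(z)}T'$. There are measurable functions $v_i(z)\ge0$ on $\{\eta<1\}$ such that*

$$\sum_iv_i(z)\le\frac{\operatorname{Var}_{p_\tau(z)}T'}{1-\eta}.$$

*Moreover, suppose that $\sum_{j\ne i}az_j\le1-a$ and $0<z_i<1$. Let $f_i$ be $f$ as a polynomial in coordinate $i$. Then, for every $\zeta\in\mathbb C$,*

$$
|f_i'(\zeta)|^2\le v_i(z)\,\frac{na}{z_i(1-z_i)}\,(1+n\chi)(1+\chi)^{n-2},\qquad\chi=\frac{a|\zeta-z_i|^2}{z_i(1-z_i)}.\tag{21}
$$

*Proof.* Set $v_i=0$ if $z_i=0$. Otherwise, let $\psi_i$ equal $1/z_i$ on the $i$th new symbol, $-sa/(1-\eta)$ on the support of $q$, and zero elsewhere. It has mean zero, and

$$\iota_i:=\mathbb E\psi_i^2=\frac{sa}{z_i}+\frac{(sa)^2}{1-\eta},\qquad\mathbb E\psi_i\psi_j=\frac{(sa)^2}{1-\eta}\quad(i\ne j).$$

Let $e_{i,l}$ be the $l$th elementary symmetric polynomial in $\psi_i(X^{(1)}),\dots,\psi_i(X^{(n)})$. Then $\mathbb Ee_{i,l}^2=\binom nl\iota_i^l$, and $e_{i,l}$ is orthogonal to $e_{j,l'}$ when $l\ne l'$. Define

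$$v_i=\sum_{l=1}^n\frac{(\mathbb E\,T'e_{i,l})^2}{\mathbb Ee_{i,l}^2}.$$

For $i\ne j$, the correlation of $e_{i,l}$ and $e_{j,l}$ is the $l$th power of that of $\psi_i$ and $\psi_j$. It lies between $0$ and $sa\sqrt{z_iz_j}/(1-\eta)$. The Gram matrix of the normalized $e_{i,l}$ therefore has operator norm at most $1+\eta/(1-\eta)$. All these variables have mean zero, so the first claim follows.

Changing $z_i$ to $\zeta$ multiplies the one-observation probabilities by $1+(\zeta-z_i)\psi_i$. Hence

$$f_i(\zeta)=\sum_{l=0}^n(\zeta-z_i)^l\,\mathbb E\,T'e_{i,l}.$$

The assumption gives $1-\eta\ge sa(1-z_i)$, so $\iota_i\le a/[z_i(1-z_i)]$. Differentiate the expansion and apply Cauchy–Schwarz, together with

$$\sum_{l=1}^nl^2\binom nl\chi^{l-1}=n(1+n\chi)(1+\chi)^{n-2}.\qquad∎$$

**Lemma B.2.** *Assume (13) and $D^2\ge n$. Let $f$ be a polynomial in one variable. Suppose that, for each $z\in(0,1)$, it satisfies (21) with $z_i=z$ and $v_i=v(z)$, where $v$ is measurable. Then*

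$$|\mathcal Lf|^2\lesssim V^{-1-\delta}\int v\,d\rho.$$

*Proof.* Write $F(\theta)=f(\sin^2(\theta/2))=\sum_{l\ge0}c_l\cos l\theta$. Then $\mathcal Lf=-\sum_lc_l\,\widehat\nu(l/D)$. Define $\phi$ and $g$ by

$$\phi(\xi)=1_{\{\xi>1\}}\frac{\widehat\nu(\xi)}\xi\,e^{-(\xi-1)Dt}=\int_{\mathbb R}g(y)\,e^{-2i\xi y}\,dy.$$

The function $\widehat\nu$ has bounded derivatives of every order and vanishes to infinite order at $1$. Thus every fixed derivative of $\widehat\nu(\xi)/\xi$ is $\mathcal O((\xi-1)^j)$ on $[1,\infty)$, for each fixed $j\ge0$. Since $Dt\ge1$, Leibniz's rule shows that $\phi$ and its first twelve derivatives have bounded $L_1$ norms. Therefore $|g(y)|\lesssim(1+|y|)^{-12}$.

Checking each frequency gives

$$\int_{\mathbb R}g(y)\,F'(2y/D+it)\,dy=\frac{iD}2\,e^{Dt}\,\mathcal Lf.\tag{22}$$

To bound the integrand, fix a real $\theta$ and put

$$\zeta=\sin^2\frac{\theta+it}2,\qquad z=\frac12\Big(1-\frac{\cos\theta}{\cosh t}\Big).$$

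Then $|\zeta|=z\cosh t$ and $|1-\zeta|=(1-z)\cosh t$. Consequently,

$$\frac{|\zeta-z|^2}{z(1-z)}=\frac{|\zeta|^2}z+\frac{|1-\zeta|^2}{1-z}-1=\sinh^2t.$$

Also, $|F'(\theta+it)|^2=|\zeta|\,|1-\zeta|\,|f'(\zeta)|^2$. Applying (21) with $\chi=a\sinh^2t$ gives

$$
|F'(\theta+it)|^2\le v(z)\,na\cosh^2t\,(1+n\chi)(1+\chi)^{n-2}\le v(z)\,(n+n^2\tanh^2t)(1+\chi)^n.
$$

The second inequality uses $a\cosh^2t\le1+\chi$ and $\chi/(1+\chi)\le\tanh^2t$. By (13), $n+n^2\tanh^2t\lesssim D^2$. Substituting into (22) and recalling the definition of $\rho$,

$$|\mathcal Lf|\lesssim e^{-Dt}(1+a\sinh^2t)^{n/2}\int\sqrt v\,d\rho.$$

Square both sides and apply Jensen's inequality and (13). ∎

## References

[1] O. C. Mesner, "The harmonic entropy estimator: Minimax optimality and semiparametric efficiency for infinite alphabets," arXiv:2505.20153, 2025.

[2] T. Schürmann, "A note on entropy estimation," arXiv:1503.05911, 2015.

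[3] P. Grassberger, "On generalized Schürmann entropy estimators," arXiv:2111.11175, 2021.

[4] L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, vol. 15, 2003.

[5] J. Jiao, Y. Han, and T. Weissman, "Bias correction with jackknife, bootstrap, and Taylor series," arXiv:1709.06183, 2017.

[6] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures & Algorithms*, vol. 19, 2001.

[7] T. Hashino and K. Tsukuda, "Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model," arXiv:2607.27721, 2026.

[8] Z. H. Yu and Y. Miao, "Berry–Esseen bounds for estimators of entropy and diversity indices on countable alphabets," arXiv:2604.11489, 2026.

[9] G. Valiant and P. Valiant, "The power of linear estimators," in *Proc. FOCS*, 2011.

[10] J. Jiao, K. Venkat, Y. Han, and T. Weissman, "Minimax estimation of functionals of discrete distributions," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

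[11] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[14] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

[15] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," in *Proc. STOC*, 2018.

[16] M. G. Low, "Bias-variance tradeoffs in functional estimation problems," *Ann. Statist.*, vol. 23, 1995.

[17] A. Derumigny and J. Schmidt-Hieber, "On lower bounds for the bias-variance trade-off," *Ann. Statist.*, vol. 51, 2023.

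[18] B. Ya. Levit, "On asymptotic minimax estimates of the second order," *Theory Probab. Appl.*, vol. 25, 1980.

[19] A. S. Dalalyan, G. K. Golubev, and A. B. Tsybakov, "Penalized maximum likelihood and semiparametric second-order efficiency," *Ann. Statist.*, vol. 34, 2006.

[20] A. Bhattacharyya, "On some analogues of the amount of information and their use in statistical estimation," *Sankhyā*, vol. 8, 1946.

[21] J. L. Hodges and E. L. Lehmann, "Some applications of the Cramér–Rao inequality," in *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 1951.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[23] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.
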